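# Exact molecular diffusion along four or more compartments requires uncountably many second laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion between compartments orders probability distributions according to which can be reached from which. For a row of at least three compartments, no finite family of second laws characterizes this order. Here we determine how many functions are needed, for every connected graph of compartments and every strictly positive equilibrium distribution. Suppose first that transitions must be completed exactly in finitely many steps. Then every non-complete graph with at least four vertices needs continuum many functions, even if they may be discontinuous and only weakly monotone. If arbitrarily small errors are allowed, countably many functions suffice, but finitely many monotones suffice only for rows of two or three compartments. As a consequence, Markovian thermal processes on three or more levels have no finite complete set of monotones at any positive temperature. For thermo-majorization, by contrast, we show that the minimal number of monotones is the number of distinct Gibbs weights of nonempty proper sets of levels.

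## 1. Introduction

Outside the thermodynamic limit, a single entropy does not decide which transitions are possible, and a family of functions takes its place. The least size of such a family measures how far a model is from classical thermodynamics. Hack, Braun and Gottwald [1] studied this size for *families of second laws*, in which every member increases strictly along every irreversible transition. They showed that majorization on $n\ge3$ outcomes needs a countably infinite family. They also defined a molecular diffusion ordering, in which only neighbouring compartments exchange molecules, and proved that it has no finite family when $n\geq 3$.

For majorization, the infinity comes entirely from strictness, since $n-1$ partial sums characterize the order if weak monotonicity is enough. The lower bound for diffusion in [1] is obtained on a set where diffusion agrees with majorization, so it has the same origin. No upper bound is given there for $n\geq3$. We therefore ask: *does diffusion need more functions than majorization, and how does the answer depend on which compartments are in contact?*

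We answer this for every connected contact graph and every strictly positive equilibrium distribution. The table gives the least size of a family that characterizes the transitions, with $\mathfrak c$ the cardinality of the continuum. Exact transitions are those completed in finitely many steps, as in [1]. Approximate transitions are their limits.

| Contact graph | Exact: monotones | Exact: second laws | Approximate: monotones | Approximate: second laws |
|---|---|---|---|---|
| path, $n=2$ | $2$ | $2$ | $2$ | $2$ |
| path, $n=3$ | $4$ | $\aleph_0$ | $4$ | $\aleph_0$ |
| complete, $n\ge3$ | $\aleph_0$ | $\aleph_0$ | $\aleph_0$ | $\aleph_0$ |
| any other | $\mathfrak c$ | $\mathfrak c$ | $\aleph_0$ | $\aleph_0$ |

Thus a row of four compartments already needs as many functions as it has states. Giving up both strictness and exactness still leaves infinitely many.

Section 2 defines the model, and Section 3 illustrates the two mechanisms behind the lower bounds. Section 4 sets up the counting and discusses earlier work. Sections 5 and 6 treat exact and approximate diffusion. Section 7 completes the table, applies it to Markovian thermal processes, and finds the corresponding number of monotones for thermo-majorization.

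## 2. Compartments, walls, and diffusion

Let $\Omega=\{1,\dots,n\}$, with $n\ge2$, be the set of compartments. Throughout, $\Gamma$ is a connected simple graph on $\Omega$, whose edges are the walls that can be opened. The equilibrium distribution $d$ satisfies $d_i>0$ for all $i$.

We identify a distribution $p$ with its *profile* $x=(p_i/d_i-1)_{i\in\Omega}$. For $x\in\mathbb R^\Omega$ and $A\subseteq\Omega$, write
$$m_A(x)=\sum_{i\in A}d_ix_i,\qquad Q(x)=\sum_{i\in\Omega} d_ix_i^2,\qquad \|x\|=\max_i|x_i|.$$
The *states* are the vectors with $m_\Omega(x)=0$ and all $x_i\ge-1$. For an edge $ij$, the linear map $P_{ij}$ replaces both $x_i$ and $x_j$ by
$$\bar x_{ij}=\frac{d_ix_i+d_jx_j}{d_i+d_j}.$$

**Definition 1 (Diffusion orderings).** We write $y\preceq x$ if $y=G_N\cdots G_1x$, where each $G_k$ is a convex combination of the identity and the maps $P_e$, for $e$ an edge of $\Gamma$. Let $\mathcal R(x)=\{y:y\preceq x\}$. We write $y\preceq^*x$ if $y$ lies in the closure of $\mathcal R(x)$.

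When $\Gamma$ is the path $1-2-\cdots-n$ and $d$ is uniform, $\preceq$ is the molecular diffusion ordering of [1, Definition 1]. The relation $\preceq^*$ is transitive because the maps $G_k$ do not increase $\|\cdot\|$. Both relations are defined on all of $\mathbb R^\Omega$, but we count functions on the states only.

A *move* is a map $(1-\lambda)\mathbb I+\lambda P_e$ with $0\le\lambda\le1$. To *transfer* a mass $\mu$ from $i$ to $j$ is to subtract $\mu/d_i$ from $x_i$ and add $\mu/d_j$ to $x_j$. We will often use the following criterion.

**(M)** A transfer of positive mass along an edge from $i$ to $j$ is effected by a move if and only if, afterwards, coordinate $i$ is at least coordinate $j$.

A *process* is a finite sequence of moves. We view it as a continuous polygonal path by letting each $\lambda$ grow from $0$. Every point of this path is reachable from the earlier ones.

**Lemma 1.** *We have $y\preceq x$ if and only if some process leads from $x$ to $y$.*

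*Proof.* It suffices to realize $x+\sum_e\lambda_e(P_ex-x)$ by a process, where $\lambda_e\geq0$ and $\sum_e\lambda_e\le1$. Let $g_e\geq0$ be the gap between the coordinates of $x$ at the ends of $e$. The term indexed by $e$ is a transfer from the higher end to the lower end. It reduces the gap across $e$ by $\lambda_eg_e$, and changes the gap across any other edge by at most $\lambda_eg_e$.

Perform these transfers in order of nondecreasing $g_e$. Just after the transfer along $e$, the signed gap across $e$ is at least
$$g_e-\lambda_eg_e-\sum_{e'\text{ before }e}\lambda_{e'}g_{e'}\ge0.$$
By (M), each transfer is a move. ∎

Along a process, $\max_ix_i$ does not increase and $\min_ix_i$ does not decrease. By Jensen's inequality, $\sum_id_i\varphi(x_i)$ does not increase when $\varphi$ is convex.

If $A$ induces a connected subgraph, moves inside $A$ can bring the coordinates in $A$ arbitrarily close to their $d$-weighted mean. Indeed, a minimizer of $Q$ on the closure of the set reachable by such moves has no gap across any edge of $A$. We call this *flattening* $A$.

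## 3. Example: Four compartments

This section is informal and is not used in the proofs. Take a row of four compartments with uniform $d$.

First, start from the distribution $(0.2,0.3,0.4,0.1)$. By opening the first two walls in turn, we can raise the content of the first compartment as close to $0.3$ as we like, but never to $0.3$. A characterizing family must detect this barely impossible transition. Shifting the initial state shifts the threshold, and the fourth compartment absorbs the difference in total mass. This gives a continuum of thresholds, and we will see that one function can detect only countably many of them.

Second, start from $(0,0.5,0.4,0.1)$. Suppose we want to pass a mass $\alpha\le0.25$ to the first compartment and keep as much as possible in the second. We can leave the middle wall closed and keep $0.5-\alpha$. We can also refill from the third compartment and keep $(0.9-\alpha)/2$. Which option is better depends on $\alpha$. Reachability then takes the form "one inequality *or* another", whereas a family of monotones imposes all its inequalities at once. This obstruction survives small errors.

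## 4. The second law in diffusion-based thermodynamics

### 4.1 Two ways of counting

A *multi-utility* for a preorder $\preceq$ is a family $(u_i)_{i\in I}$ of real functions such that
$$y\preceq x\iff u_i(y)\le u_i(x)\quad\text{for all }i\in I.$$
In resource theory it is called a complete set of monotones. Following [1], $(f_i)_{i\in I}$ is a *family of second laws* if $(-f_i)_{i\in I}$ is a multi-utility and $f_i(y)>f_i(x)$ for all $i$ whenever $y\preceq x$ and $x\not\preceq y$. No regularity is assumed. We denote the least cardinalities of such families by $\operatorname{mu}(\preceq)$ and $\operatorname{sl}(\preceq)$.

We say that a monotone $u$ *detects* a pair $(y,x)$ if $u(y)>u(x)$. Our lower bounds use two classical configurations: the standard example of Dushnik and Miller [10], and the one behind Debreu's argument for the lexicographic order [11].

**Lemma 2.** *Let $(x^t,y^t)_{t\in T}$ be pairs with $y^t\not\preceq x^t$.*

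*(i) If $y^s\preceq x^t$ whenever $s\ne t$, every multi-utility has at least $|T|$ members. This remains true if the members take values in arbitrary totally ordered sets.*

*(ii) If $T=[0,1]$ and $y^s\preceq x^t$ whenever $s<t$, then $\operatorname{mu}(\preceq)\ge\mathfrak c$.*

*Proof.* Each pair must be detected by some member. In (i), a member detecting two pairs would satisfy
$$u(y^t)>u(x^t)\ge u(y^s)>u(x^s)\ge u(y^t).$$
In (ii), the intervals $(u(x^t),u(y^t))$ of the pairs detected by $u$ are nonempty and disjoint. Hence each member detects only countably many pairs. ∎

We call a family as in (i) a *standard example* of size $|T|$. The next lemma says that a process which dissipates little cannot travel far.

**Lemma 3.** *For every $\ell\in\mathbb R^\Omega$ and $\rho>0$ there is $\eta>0$ with the following property. Every process from $x$ to $y$ with $\|x-\ell\|<\eta$ and $Q(x)-Q(y)<\eta$ stays at distance less than $\rho$ from $\ell$.*

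*Proof.* We may assume that $\rho$ is smaller than $1$ and than every nonzero $|\ell_i-\ell_j|$. Let $\psi(\xi)=\prod_i(\xi-\ell_i)^2$. Choose $C>0$ so that $\psi(\xi)+C\xi^2$ is convex on $[\min_i\ell_i-1,\max_i\ell_i+1]$. For $\eta<\rho$, all coordinates stay in this interval. Every point $r$ of the process therefore satisfies
$$\sum_id_i\psi(r_i)\le\sum_id_i\psi(x_i)+C\big(Q(x)-Q(r)\big)\le\sum_id_i\psi(x_i)+C\eta.$$
For small $\eta$, the right side is less than each of the positive numbers $d_i\psi(\ell_i\pm\rho)$. So $r_i$ never equals $\ell_i\pm\rho$, and the claim follows by continuity. ∎

**Proposition 1.** *Both diffusion orderings satisfy $\operatorname{mu}\le\operatorname{sl}\le\max(\operatorname{mu},\aleph_0)$. Moreover, $\operatorname{sl}(\preceq)\le\mathfrak c$ and $\operatorname{sl}(\preceq^*)\le\aleph_0$.*

*Proof.* If $y\preceq^*x$ and $y\ne x$, Lemma 3 with $\ell=x$ and $\rho=\|x-y\|/2$ gives $Q(y)<Q(x)$. So, as in [1, 12], a multi-utility $(u_i)_{i\in I}$ yields the family of second laws $(-u_i-Q/k)_{i\in I,\,k\ge1}$.

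The indicator functions of the sets $\{x:r\preceq x\}$, one for each state $r$, form a multi-utility for $\preceq$.

For $\preceq^*$, take the monotones $u_r(x)=-\operatorname{dist}(r,\mathcal R(x))$, with $r$ in a countable dense set of states. If $y\not\preceq^*x$, then $u_r$ detects $(y,x)$ whenever $r$ is close enough to $y$. ∎

### 4.2 Separating scales

We will construct our configurations close to a profile with large steps. Across a step, mass can flow in one direction only, but the amount is effectively unrestricted.

Fix *heights* $\ell\in\mathbb Z^\Omega$. An *$\ell$-process* is a finite sequence of operations of two kinds:

- moves along edges whose ends have equal height;
- transfers of any nonnegative mass along an edge from a higher vertex to a lower one.

We write $y\trianglelefteq x$ if an $\ell$-process leads from $x$ to $y$.

**Lemma 4.** *(i) Let $B=\{x:m_\Omega(x)=0,\ \|x\|\le R\}$. There are $c,\eta>0$ such that*
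$$\Phi(x)=c\,\big(\ell-m_\Omega(\ell)\mathbf 1+\eta x\big)$$
*maps $B$ into the states, and $y\trianglelefteq x\iff\Phi(y)\preceq\Phi(x)$ for all $x,y\in B$.*

*(ii) Suppose that every vertex in $W$ is higher than every vertex outside $W$, and that $y\trianglelefteq x$. Then some $\ell$-process using only edges inside $W$ leads from $x$ to a vector $w$ with $w_i\ge y_i$ for all $i\in W$.*

*Proof.* (i) Moves commute with scaling and with adding constants. It therefore suffices to compare $\ell+\eta y$ with $\ell+\eta x$, and then to choose $c$ small.

For small $\eta$, Lemma 3 shows that every process between these vectors stays at distance less than $1/2$ from $\ell$. Its moves between different heights are then downward transfers, and its other moves fix $\ell$. Subtracting $\ell$ and dividing by $\eta$ gives an $\ell$-process.

Conversely, take an $\ell$-process from $x$ to $y$. A downward transfer of mass $\mu$ lowers $\sum_id_i\ell_ix_i$ by at least $\mu$, and the other operations preserve this sum. The total mass transferred downward is thus at most $2R\|\ell\|$. All intermediate vectors therefore have norm at most $R'=R+2R\|\ell\|/\min_id_i$. If $\eta R'<1/2$, the map $r\mapsto\ell+\eta r$ turns each downward transfer into a move, by (M).

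(ii) Delete all operations on edges not inside $W$. Keep the others, with the same $\lambda$ or the same mass. The deleted operations never raise a coordinate in $W$, and the retained ones preserve the coordinatewise order on $\mathbb R^W$. ∎

### 4.3 Diffusion and complete families in the literature

The closest result is [1, Corollary 1]. For the path with uniform $d$, it gives $\operatorname{sl}(\preceq)=2$ when $n=2$ and $\operatorname{sl}(\preceq)\ge\aleph_0$ when $n\ge3$. Its proof embeds an order from [2] that has a two-member multi-utility. That argument cannot show that $\operatorname{mu}$ is infinite or that $\operatorname{sl}$ is uncountable.

Reachability by pairwise equalization was studied by Zylka [5] and by Thon and Wallace [6]. Lostaglio and Korzekwa [3] gave a finite test for the complete graph at general temperature. Their test runs over alternative routes, and the reachable sets need not be convex. Hay, Schiff and Fisch [4] studied closed convex hulls of reachable sets on graphs, including the three-vertex path, and noted that some extreme points need infinitely many steps. Gollin et al. [7] proved compactness of the reachable set when connected blocks are averaged at once, using a dissipation estimate similar in spirit to Lemma 3. Thus non-convexity and non-attainment were both known. Our contribution is to determine their effect on the number of monotones.

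In quantum resource theories, finite complete families have been excluded under regularity assumptions. Gour [9] did this for mixed-state entanglement. Datta et al. [8] did it for continuous faithful monotones in nontrivial theories with a free pure state, and they also built complete families from distances to reachable sets. Our lower bounds concern classical states with a strictly positive equilibrium, and apply to arbitrary functions.

## 5. A continuum of second laws is needed for exact diffusion on non-complete graphs with $n\ge4$

A connected non-complete graph contains a set $W$ that induces a three-vertex path. If $n\ge4$, some vertex $b\notin W$ is adjacent to a vertex $u\in W$. We use $b$ as a drain.

Whenever a set $W$ and a drain $b$ have been chosen, we specify vectors on $W$ only. They vanish outside $W\cup\{b\}$, and their coordinate at $b$ is fixed by $m_\Omega=0$.

**Theorem 1.** *If $n\ge4$ and $\Gamma$ is not complete, then $\operatorname{mu}(\preceq)=\operatorname{sl}(\preceq)=\mathfrak c$. In particular, this holds for the molecular diffusion ordering of [1] with $n\geq4$.*

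*Proof.* Proposition 1 gives the upper bound.

For the lower bound, label $W$ as $1-2-3$ with $u\in\{2,3\}$. Put $\ell=1$ on $W$ and $\ell=0$ elsewhere. With $C=d_1/d_2$ and $s,t\in[0,1]$, define
$$x^t=(t-d_3,\;t,\;t+d_1),\qquad y^s=(s,\;-C,\;-C).$$
The weighted mean of $x^t$ on $W$ is $t$. By Lemmas 2(ii) and 4(i), it suffices to show that $y^s\trianglelefteq x^t$ fails for $s=t$ and holds for $s<t$.

Moves inside $W$ preserve the conditions
$$w_1\le w_2\le w_3,\qquad w_1<w_3.\tag{1}$$
Indeed, a move along $12$ gives $w_1'\le w_2'\le w_2$ and $w_1'\le\bar w_{12}<w_3$, and the edge $23$ is symmetric. So every $w$ obtained from $x^t$ inside $W$ has $w_1<t$. By Lemma 4(ii), $y^t\trianglelefteq x^t$ fails.

Now let $s<t$. Flatten $W$ until $s\le w_1<t$. Transfer the positive mass $m_W(x^t)-m_W(y^s)$ from $u$ to $b$, and apply $P_{23}$. The result is $(w_1,\xi,\xi)$ and has the same mass on $W$ as $y^s$, so $\xi\le-C$.

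Next transfer the mass $d_1(w_1-s)\le d_1$ from $1$ to $2$. The second coordinate becomes at most $-C+d_1/d_2=0\le s$, so this is a move. A final application of $P_{23}$ gives $y^s$. ∎

This proof uses the fact that the functions are real-valued. So does the lower bound for majorization in [1]: pairing each partial sum with $Q$, and ordering the pairs lexicographically, gives a complete family of $n-1$ strict monotones. For longer rows, no change of value set helps.

**Theorem 2.** *If $\Gamma$ is a path with $n\ge6$, then $\preceq$ contains a standard example of size $\mathfrak c$. Hence continuum many monotones are needed even if they take values in arbitrary totally ordered sets.*

*Proof.* Take $W=\{1,\dots,5\}$, $b=6$ and $\ell=(1,2,2,2,2,0,\dots,0)$. For $1\le k\le5$, write
$$F_k(x)=m_{\{1,\dots,k\}}(x),\qquad\Lambda_k(y)=d_1y_1+(d_2+\dots+d_k)\,y_2,$$
so that $\Lambda_1=F_1$ and $\Lambda_2=F_2$.

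Let $\delta>0$ be small. Here and below, the constants in $O(\delta)$ depend only on $d$. For $s,t\in[0,\delta]$, define $x^t$ and $y^s$ by
$$(F_1,\dots,F_5)(x^t)=(-1,-1,-1,\,t,\,-t),$$
$$\Lambda_4(y^s)=s,\qquad\Lambda_5(y^s)=-s,\qquad(y^s_3,y^s_4,y^s_5)=(-1,\,-2,\,-2-1/d_4).$$
These equations determine $y^s_1$ and $y^s_2$, and both are $O(\delta)$. By Lemma 4(i), it suffices to show that $y^s\trianglelefteq x^t$ exactly when $s\ne t$.

Suppose that an $\ell$-process leads from $x^t$ to $y^t$. At its current point $r$, put $g_k=F_k(r)-\Lambda_k(y^t)$. The quantity $g_1$ cannot decrease and ends at $0$, while $g_5$ cannot increase and starts at $0$. Thus $g_1,g_5\le0$ throughout.

For $k=2,3,4$, only a move along the edge $\{k,k+1\}$ changes $g_k$. Such a move replaces $g_k$ by
$$(1-\lambda)g_k+\lambda\,\frac{d_{k+1}g_{k-1}+d_kg_{k+1}}{d_k+d_{k+1}}.$$
The conditions $g_2<0$, $g_3<0$ and $g_4\le0$ hold initially, and this formula shows that together they are preserved. But $g_2=0$ at $y^t$, a contradiction.

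Now let $s\ne t$ and write $y=y^s$. Transfer mass from $2$ to $1$ until the first coordinate is $y_1$. Put $j=4$ if $s<t$, and $j=5$ if $s>t$. Then $F_j(x^t)>\Lambda_j(y)$, so the weighted mean on $\{2,\dots,j\}$ now exceeds $y_2$. This mean is $O(\delta)$, and so is the fifth coordinate. Flattening $\{2,\dots,j\}$ therefore gives a vector $w$ with $w_1=y_1$, $w_2>y_2$, and $w_i=O(\delta)$ for all $i\in W$.

Set $\mu_k=F_k(w)-F_k(y)$. Then $\mu_1=0$ and $\mu_2,\dots,\mu_5>0$, with $\mu_2=O(\delta)$ and $\mu_3=d_3+O(\delta)<1$. Transfer $\mu_k$ from $k$ to $k+1$ for $k=5,4,3,2$, in this order. The result is $y$.

The first of these transfers is downward. After each later one, coordinate $k$ equals $y_k-\mu_{k-1}/d_k$ and coordinate $k+1$ equals $y_{k+1}$. Criterion (M) thus requires
$$-2-\mu_3/d_4\ge-2-1/d_4,\qquad-1-\mu_2/d_3\ge-2,\qquad y_2\ge-1.$$
All three inequalities hold for small $\delta$. ∎

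## 6. Infinitely many monotones are needed for approximate diffusion, with two exceptions

Section 5 relies on transitions that fail only barely, and these become possible under $\preceq^*$. We now use competing routes to obtain a lower bound that survives. The two exceptional graphs are treated afterwards.

### 6.1 Graphs other than the two shortest paths

**Theorem 3.** *If $\Gamma$ is not a path on two or three vertices, then $\operatorname{mu}(\preceq^*)=\operatorname{sl}(\preceq^*)=\aleph_0$. Both $\preceq$ and $\preceq^*$ contain standard examples of every finite size.*

*Proof.* Proposition 1 gives the upper bound.

For the lower bound, we find heights $\ell$ and constants $\delta,c_0>0$ with the following property. For every $\varepsilon\in(0,\delta]$ there are vectors $x^t,y^t$, for $t\in[0,\delta]$, of total mass zero and bounded independently of $\varepsilon$, such that:

- **(A)** $y^s\trianglelefteq x^t$ whenever $|s-t|\ge\varepsilon$;
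- **(B)** every $y\trianglelefteq x^t$ satisfies $\|y-y^t\|\ge c_0\varepsilon$.

Given these, take $\varepsilon=\delta/k$ and $t\in\{0,\varepsilon,\dots,k\varepsilon\}$. Apply Lemma 4(i) to a fixed ball that contains every vector of total mass zero within distance $1$ of our vectors. We obtain a standard example of size $k+1$ for both orderings, and
$$\operatorname{dist}\big(\Phi(y^t),\mathcal R(\Phi(x^t))\big)\ge c_1/k,\tag{2}$$
where $c_1>0$ depends only on $\Gamma$ and $d$. Lemma 2(i) then finishes the proof.

*Case 1: $\Gamma$ is not complete.* Then $n\ge4$, and we choose $W,u,b$ as at the start of Section 5. Let $v\in W$ be adjacent to $u$, and let $a$ be the third vertex of $W$. It is adjacent to exactly one of $u$ and $v$. Put $\ell_u=\ell_v=0$ and $\ell=-2$ outside $W$.

- If $a$ is adjacent to $u$, put $\ell_a=1$ and $S=\{v\}$.
- If $a$ is adjacent to $v$, put $\ell_a=-1$ and $S=\{a,v\}$.

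In both cases, a downward transfer along the edge of $W$ at $a$ preserves $m_S$ and $m_W$, and lowers $x_v-x_u$.

Let $\Lambda(y)=d_ay_a+(d_u+d_v)y_v$. We claim that
$$y\trianglelefteq x\implies m_S(y)\le m_S(x)\ \text{ or }\ \Lambda(y)\le m_W(x).\tag{3}$$
Take $w$ from Lemma 4(ii). If $w_v\le w_u$, then
$$\Lambda(y)\le\Lambda(w)\le m_W(w)=m_W(x).$$
Suppose instead that $w_v>w_u$. Operations inside $W$ preserve the inequality $r_v\le r_u$, so $r_v>r_u$ held all the way from $x$ to $w$. Mass then crossed the edge $uv$ only from $v$ to $u$, and $m_S(y)\le m_S(w)\le m_S(x)$. This proves (3).

Define $x^t$ and $y^s$ by
$$x^t_a=\ell_a,\qquad m_S(x^t)=t,\qquad m_W(x^t)=-t,$$
$$y^s_u=-1,\qquad m_S(y^s)=s+\varepsilon,\qquad\Lambda(y^s)=-s+\varepsilon.$$
For either choice of $S$, these systems have unique solutions, with $y^s_a,y^s_v=O(\delta)$. The pair $(y^t,x^t)$ violates both inequalities in (3) by $\varepsilon$. This gives (B).

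For (A), write $y=y^s$. Since $|y_a|<1$, a downward transfer inside $W$ changes coordinate $a$ of $x^t$ to $y_a$. All three coordinates on $W$ are then $O(\delta)$.

If $s+\varepsilon\le t$, comparing $m_S$ shows that coordinate $v$ is at least $y_v$. If $-s+\varepsilon\le-t$, apply $P_{uv}$. Afterwards $\Lambda=m_W=-t\ge\Lambda(y)$, so coordinate $v$ is again at least $y_v$.

Now transfer the mass $-t-m_W(y)=d_u+O(\delta)>0$ from $u$ to $b$. A final transfer from $v$ to $u$ produces $y$. It is a move because $y_v>y_u$.

*Case 2: $\Gamma$ is complete and $n\ge3$.* Put $\ell=1$ on $W=\{1,2,3\}$ and $\ell=0$ elsewhere. We work in the plane of vectors that vanish outside $W$ and have $m_W=0$. Write
$$M(z)=\max_{i\in W}z_i,\qquad N(z)=-\min_{i\in W}z_i,$$
$$\theta_i=\frac{d_i}{d_1+d_2+d_3-d_i},\qquad\kappa=\theta_1\theta_2\theta_3.$$
Let $x_1>x_2>x_3$ and $y_1<y_2<y_3$. We claim that moves inside $W$ lead from $x$ to $y$ if and only if
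$$M(y)\le\kappa N(x)\quad\text{or}\quad N(y)\le\kappa M(x).\tag{4}$$
This is an explicit form of the three-level test in [3], and we give a direct proof.

The lines $z_i=z_j$ cut the plane into six sectors. On the ray where $z_i$ is smallest and the other two coordinates agree, $M=\theta_iN$. On the opposite ray, $N=\theta_iM$.

A process from $x$ to $y$ avoids the fixed point $0$ and ends in the opposite sector. By continuity of its polar angle, it meets, in order, either the rays
$$z_1=z_2>z_3,\qquad z_2>z_1=z_3,\qquad z_2=z_3>z_1,$$
or the three rays on the other side. In the first case, call the meeting points $r^1,r^2,r^3$. Since $M$ and $N$ do not increase,
$$M(y)\le M(r^3)=\theta_1N(r^3)\le\theta_1N(r^2)=\theta_1\theta_2M(r^2)\le\theta_1\theta_2M(r^1)=\kappa N(r^1)\le\kappa N(x).$$

Conversely, the second and third coordinates of $P_{23}P_{13}P_{12}x$ equal $\kappa N(x)$. If $M(y)\le\kappa N(x)$, transfers from $2$ and from $3$ to $1$ then produce $y$. They are moves because the first coordinate never exceeds $y_1$. The other route is handled by changing signs and exchanging the labels $1$ and $3$. This proves (4).

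On each of the two sectors, $M$ and $N$ are linear coordinates. Fix $x^0$ in the first sector, with coordinates $(M_0,N_0)$. For small $\delta$, define $x^t$ near $x^0$ and $y^s$ near $-\kappa x^0$ by
$$(M,N)(x^t)=(M_0+t,\;N_0-t),$$
$$(N,M)(y^s)=\kappa\,(M_0+s+\varepsilon,\;N_0-s+\varepsilon).$$
Then (4) gives (A).

For (B), suppose that $y\trianglelefteq x^t$ and $\|y-y^t\|<c_0\varepsilon$. The vector $w$ from Lemma 4(ii) satisfies $w\ge y$ on $W$ and $m_W(w)=0$. Hence $m_W(w-y)\le c_0\varepsilon$, and
$$\|w-y^t\|\le c_0\varepsilon\,(1+1/\min_id_i).$$
The pair $(y^t,x^t)$ violates both inequalities in (4) by $\kappa\varepsilon$. For small $c_0$, the vector $w$ lies in the same open sector as $y^t$ and also violates both. This is a contradiction. ∎

The construction also gives a bound at finite precision.

**Corollary 1.** *Let $\Gamma$ be as in Theorem 3. There is $c_1>0$, depending only on $\Gamma$ and $d$, such that the following holds for $0<\epsilon<c_1$. If a family of monotones of $\preceq$ detects every pair of states $(y,x)$ with $\operatorname{dist}(y,\mathcal R(x))>\epsilon$, then it has at least $c_1/\epsilon$ members.*

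*Proof.* Use (2) with the largest integer $k<c_1/\epsilon$. All $k+1$ pairs must be detected, and no monotone detects two of them. ∎

### 6.2 Paths with two or three compartments

Fix a number $K$ larger than the norm of every state.

For $n=2$, the two orderings agree, and $y\preceq z$ means that $y_1$ lies between $0$ and $z_1$. There are incomparable states, so one function is not enough. The two functions
$$-|z_1|-K\,\mathbf 1_{\{z_1>0\}},\qquad -|z_1|-K\,\mathbf 1_{\{z_1<0\}}$$
form a family of second laws. Hence $\operatorname{mu}=\operatorname{sl}=2$, in agreement with the uniform case in [1].

**Theorem 4.** *If $\Gamma$ is the path $1-2-3$, then both $\preceq$ and $\preceq^*$ have $\operatorname{mu}=4$ and $\operatorname{sl}=\aleph_0$.*

*Proof.* We first describe the order. Divide the nonzero states into decreasing profiles, increasing profiles, hills and valleys:
$$D:\ z_1\ge z_2\ge z_3,\qquad U:\ z_1\le z_2\le z_3,$$
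$$H:\ z_2>\max(z_1,z_3),\qquad V:\ z_2<\min(z_1,z_3).$$
By (1) and its mirror image, a process never leaves $D$, $U$ or $\{0\}$. A process that leaves $H$ or $V$ must enter one of these three sets. Up to change of sign and reflection of the path, the remaining cases are as follows.

(a) *If $z\in H$ and $y\in H\cup\{0\}$, then $y\preceq z$ if and only if $y_1\ge z_1$ and $y_3\ge z_3$.*

Inside $H$, mass only leaves the middle compartment, which gives necessity. For sufficiency, transfer mass from $2$ to $1$ and then from $2$ to $3$. By (M), this works for every $y$ in the closure of $H$ that satisfies the two inequalities.

(b) *If $y,z\in D$, then $y\preceq z$ if and only if $y_1\le z_1$ and $y_3\ge z_3$.*

Necessity follows from the behaviour of the maximum and minimum. For sufficiency, note that $y_1>0>y_3$. Flatten $\Omega$, and stop as soon as the first or third coordinate takes its value in $y$. One transfer along the other edge then gives $y$, and it is a move by (M).

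(c) *If $z\in H$ and $y\in D$, then $y\preceq z$ if and only if $y_1\le\bar z_{12}$.*

A process enters $D$ from $H$ at a point $w$ with $w_1=w_2$ and $w_3\ge z_3$. Hence $y_1\le w_1\le\bar z_{12}$. Conversely, if $\bar z_{12}\ge y_1>0$, then $P_{12}z\in D$. Also $\bar y_{12}\le\bar z_{12}$, which gives $y_3\ge z_3$. So (b) applies to $P_{12}z$.

Now define
$$u_{HD}(z)=\begin{cases}K&z\in V,\\ \bar z_{12}&z\in H,\\ z_1&z\in D\cup\{0\},\\ -K&z\in U.\end{cases}$$
Define $u_{HU}$ by exchanging the labels $1$ and $3$. Put $u_{VU}(z)=u_{HD}(-z)$ and $u_{VD}(z)=u_{HU}(-z)$, using the same formulas even if $-z$ is not a state.

On $H$, the functions $u_{HD}$ and $u_{HU}$ are positive multiples of $-z_3$ and $-z_1$. On $D$, the functions $u_{HD}$ and $u_{VD}$ equal $z_1$ and $-z_3$. By (a)–(c), all four functions are monotone.

Suppose that each of them is at most as large at $y$ as at $z$. By symmetry, there are three cases.

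- If $y\in H$, then $u_{VD}(y)=K$ forces $z\in H$, and (a) gives $y\preceq z$.
- If $y\in D$, then $u_{HD}(y)>0$ forces $z\in D\cup H\cup V$. Then (b), (c), or the symmetric version of (c) gives $y\preceq z$.
- If $y=0$, then $z\notin D\cup U$. Either $z=0$, or (a) or its symmetric version gives $y\preceq z$.

So the four functions form a multi-utility for $\preceq$.

The descriptions (a)–(c) also show that $\mathcal R(z)\cup\{0\}$ is closed, and flattening gives $0\preceq^*z$. Thus $\preceq^*$ differs from $\preceq$ only in making $0$ the least element. Resetting all four functions to $-2K$ at $0$ gives a multi-utility for $\preceq^*$.

To see that four are needed, let $A\in\{H,V\}$ and $E\in\{D,U\}$, and write $A'$ and $E'$ for the other elements. The functions $u_{HE},u_{VE}$ are positive linear coordinates on $E$. We can therefore choose $y^{AE}\in E$ near $0$ with
$$u_{AE}(y^{AE})>u_{AE}(y^{A'E}).$$
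On $A$, the pair $(u_{AD},u_{AU})$ takes every sufficiently small pair of positive values. Choose $x^{AE}\in A$ with
$$u_{AE}(x^{AE})=u_{AE}(y^{A'E}),\qquad u_{AE'}(x^{AE})=\max\{u_{AE'}(y^{HE'}),\,u_{AE'}(y^{VE'})\}.$$
By (c) and its symmetric versions, these states form a standard example of size four for both orderings.

Finally, Proposition 1 gives $\operatorname{sl}\le\aleph_0$. For the reverse inequality we use the configuration from [1, 2]. By (b), $D$ contains a copy of $(0,1)\times\{0,1\}$ with the product order. Given finitely many strict monotones $g$, choose $t$ at which all the increasing functions $g(\cdot,0)$ are continuous. For $t'>t$ close to $t$, every $g$ satisfies $g(t',0)<g(t,1)$, although these two points are incomparable. So the family is not a multi-utility. ∎

## 7. Applications

### 7.1 Markovian thermal processes

Let $d$ be the Gibbs distribution of an $n$-level system. Lostaglio and Korzekwa [3, Theorems 1 and 3] proved that the following are equivalent for population vectors $p$ and $q$:

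- a Markovian thermal process takes $q$ to $p$;
- $q$ continuously thermomajorizes $p$;
- a finite sequence of partial two-level thermalizations takes $q$ to $p$.

These thermalizations are our moves on the complete graph. By Lemma 1, the three conditions therefore say that $p\preceq q$ for that graph.

**Corollary 2.** *If $\Gamma$ is complete and $n\ge3$, then $\operatorname{mu}(\preceq)=\operatorname{sl}(\preceq)=\aleph_0$. In particular, Markovian thermal processes on three or more levels have no finite complete set of monotones, continuous or not, at any positive or infinite temperature.*

*Proof.* By Theorem 3, it suffices to show that $\mathcal R(x)$ is closed. We follow the idea behind the finite test in [3].

For an ordering $\pi$ of $\Omega$, let $C_\pi$ be the closed cone of vectors that are nonincreasing along $\pi$. For states $x,y\in C_\pi$, we claim that
$$y\preceq x\iff m_A(y)\le m_A(x)\ \text{ for every initial segment }A\text{ of }\pi.\tag{5}$$
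For necessity, put $c=\min_{i\in A}x_i$. Then
$$\sum_{i\in A}d_i(y_i-c)\le\sum_{i\in\Omega}d_i(y_i-c)^+\le\sum_{i\in\Omega}d_i(x_i-c)^+=\sum_{i\in A}d_i(x_i-c).$$

For sufficiency, we use the classical transfer argument [14]. If $x\ne y$, let $k$ be the first index along $\pi$ with $x_k<y_k$. Some earlier index $j$ has $x_j>y_j$. Transfer mass from $j$ to $k$ until one of these coordinates agrees with $y$. This is a move because $y_j\ge y_k$. It preserves the inequalities in (5) and reduces the number of coordinates that differ. The step does not require $x\in C_\pi$, so it can be repeated until $y$ is reached.

Every process splits into finitely many pieces, each lying in one cone. Thus $y\preceq x$ holds exactly when a chain of states leads from $x$ to $y$ in which each consecutive pair lies in a common cone and satisfies the inequalities in (5). A shortest chain uses no cone twice, since (5) would otherwise give a shortcut. It therefore has at most $n!$ links. The conditions on each link are closed and the state space is compact, so $\mathcal R(x)$ is closed. ∎

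Each individual transition can thus be decided by the finite test of [3], but that test cannot be replaced by a comparison of finitely many fixed state functions.

### 7.2 Thermo-majorization

Without the Markovian restriction, population transitions are governed by thermo-majorization $\preceq_d$ [13]. To define it, sort the levels by decreasing $p_i/d_i$. The Lorenz curve $L_p$ is the concave polygon on $[0,1]$ whose vertices are the corresponding partial sums of $(d_i,p_i)$. Then $p\preceq_dq$ means $L_p\le L_q$.

For $n=2$ and non-uniform $d$, [1, Proposition 1] gives $\operatorname{mu}(\preceq_d)=2$. To extend this to all $n$, let
$$\Sigma=\Big\{\sum_{i\in A}d_i:\ \emptyset\ne A\subsetneq\Omega\Big\}.$$

**Theorem 5.** *For every strictly positive $d$, we have $\operatorname{mu}(\preceq_d)=|\Sigma|$. This number is $n-1$ for uniform $d$, and $2^n-2$ when all subset sums of $d$ are distinct.*

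*Proof.* All corners of Lorenz curves lie over $\Sigma$. Hence the functions $p\mapsto L_p(s)$, for $s\in\Sigma$, form a multi-utility.

For the lower bound, the case $n=2$ is covered by [1]. Assume $n\ge3$ and $d_1\le\dots\le d_n$. Then $d_2<1/2$, and every element of $\Sigma$ other than $d_1$ and $1-d_1$ lies in $[d_2,1-d_2]$.

Call a function $\varphi$ on $[0,1]$ *admissible* if it is concave, vanishes at $0$ and $1$, and is affine between consecutive partial sums of $d$ in some ordering. For small $c>0$, the function $s\mapsto s+c\varphi(s)$ is then a Lorenz curve. It therefore suffices to find a standard example of size $|\Sigma|$ among the admissible functions, ordered pointwise.

Let $\Delta$ be the least distance between distinct points of $\Sigma\cup\{0,1\}$, and put $\gamma=\Delta^2/2$. Set $h_s=s(1-s)$ for $s\in\Sigma$, with one exception: if $d_1<d_2$, set
$$h_{d_1}=h_{1-d_1}=d_1(1-d_2+\gamma).$$
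In all cases, $0<h_s\le s(1-s)$.

Let $a_s$ be the tent function with apex $(s,h_s)$ that vanishes at $0$ and $1$. It is admissible, and it lies below an admissible $\varphi$ exactly when $h_s\le\varphi(s)$. So for each $t\in\Sigma$ we need an admissible $b_t$ with
$$b_t(t)<h_t,\qquad b_t(s)\ge h_s\quad\text{for }s\in\Sigma\setminus\{t\}.\tag{6}$$
By the symmetry $s\mapsto1-s$, we may assume $t\le1/2$.

Suppose that $t=d_1$. This is the unique maximizer of $h_s/s$ on $\Sigma$. The tent with apex over $1-d_1$ and initial slope $\max_{s\ne t}h_s/s$ then satisfies (6).

Suppose that $d_1<t\le1/2$. Consider the affine function
$$T(s)=s(1-s)+(s-t)^2-\gamma.$$
Let $b_t=T$ on $[d_1,1-d_2]$, and extend it linearly to the value $0$ at both ends of $[0,1]$. It is concave because $T(0),T(1)>0$. It is admissible for any ordering that starts with level $1$ and ends with level $2$.

We have $b_t(t)=h_t-\gamma$. For every other $s\in\Sigma$ with $s\le1-d_2$, we have $b_t(s)\ge s(1-s)\ge h_s$. The only remaining point is $1-d_1$, when $d_1<d_2$. Since $1-d_2-t\ge\Delta$,
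$$b_t(1-d_1)=\frac{d_1}{d_2}\,T(1-d_2)\ge\frac{d_1}{d_2}\big(d_2(1-d_2)+\gamma\big)\ge h_{1-d_1}.$$
This proves (6), and Lemma 2(i) applies. ∎

## 8. Conclusion

We have determined the least number of monotones, and of second laws, for diffusion on every finite connected graph with a strictly positive equilibrium. The numbers depend on the graph but not on the equilibrium.

For four or more levels, each physical restriction raises the count. Thermo-majorization needs finitely many monotones, though generically exponentially many. Requiring the process to be Markovian makes the number countably infinite. Forbidding even one pair of levels to interact then raises it to the continuum, provided transitions must be completed exactly in finitely many steps.

Two questions remain open. For rows of four or five compartments, we do not know whether countably many monotones characterize exact diffusion when their values may lie in arbitrary totally ordered sets. We also do not know whether the rate $1/\epsilon$ in Corollary 1 is sharp.

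## References

[1] P. Hack, D. A. Braun and S. Gottwald, *Majorization requires infinitely many second laws*, arXiv:2207.11059.

[2] P. Hack, D. A. Braun and S. Gottwald, *On a geometrical notion of dimension for partially ordered sets*, arXiv:2203.16272.

[3] M. Lostaglio and K. Korzekwa, *Continuous thermomajorization and a complete set of laws for Markovian thermal processes*, Phys. Rev. A 106, 012426 (2022); arXiv:2111.12130.

[4] M. J. Hay, J. Schiff and N. J. Fisch, *On extreme points of the diffusion polytope*, Physica A 473, 225–236 (2017); arXiv:1604.08573.

[5] C. Zylka, *A note on the attainability of states by equalizing processes*, Theor. Chim. Acta 68, 363 (1985).

[6] D. Thon and S. W. Wallace, *Dalton transfers, inequality and altruism*, Soc. Choice Welfare 22, 447 (2004).

[7] J. P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar, S. Oum, N. Yang, W.-H. Yu and X. Zhu, *Sharing tea on a graph*, arXiv:2405.15353.

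[8] C. Datta, R. Ganardi, T. V. Kondra and A. Streltsov, *Is there a finite complete set of monotones in any quantum resource theory?*, arXiv:2212.02473.

[9] G. Gour, *Infinite number of conditions for local mixed-state manipulations*, Phys. Rev. A 72, 022323 (2005).

[10] B. Dushnik and E. W. Miller, *Partially ordered sets*, Amer. J. Math. 63, 600–610 (1941).

[11] G. Debreu, *Representation of a preference ordering by a numerical function*, in *Decision Processes*, Wiley (1954).

[12] J. C. R. Alcantud, G. Bosi and M. Zuanon, *Richter–Peleg multi-utility representations of preorders*, Theory and Decision 80, 443–450 (2016).

[13] M. Horodecki and J. Oppenheim, *Fundamental limitations for quantum and nanoscale thermodynamics*, Nat. Commun. 4, 2059 (2013).

[14] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer (2011).
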